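# A Tight $1-(1-3^{-s})/e$ Approximation for Metric Facility Location with Utility $d^{-s}$, $s\ge 1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximization form of facility location, we open $k$ facilities, and each client gains a utility that decreases with its distance $d$ to the closest open one. To our knowledge, the best ratio known in general metrics was the $1-1/e$ of Cornuéjols, Fisher and Nemhauser (1977). For the utility $d^{-s}$ with any $s\ge1$, we give a randomized $(1-(1-3^{-s})/e-\epsilon)$-approximation algorithm. The constant is optimal unless $\mathbf{NP}=\mathbf{RP}$. For the harmonic utility $1/d$ it is $1-2/(3e)\approx0.755$. We also show that for every non-increasing utility $u$ with $\tau=\inf_d u(3d)/u(d)\le 1/7$, the optimal ratio is $1-(1-\tau)/e$. It follows that, unless $\mathbf{NP}=\mathbf{RP}$, the ratio $1-1/e$ can be beaten for a non-increasing utility exactly when $\tau>0$.

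*Keywords:* Approximation, Facility Location Problem, Submodular Maximization

## 1. Introduction

This paper studies the maximization form of the metric facility location problem. The input consists of a set $\mathcal F$ of candidate facilities, a set $\mathcal C$ of clients with weights $w_j\ge0$, a rational metric $d$ over $\mathcal F\cup\mathcal C$ and an integer $k\le|\mathcal F|$. A non-increasing *utility function* $u\ge0$ is fixed, and we assume that it can be evaluated in polynomial time. We look for a set $S$ of at most $k$ facilities maximizing
$$\mathsf{val}(S)=\sum_{j\in\mathcal C}w_j\,u(d(j,S)).$$
Objectives of this kind appear as gradual covering or distance-decay models [11], and a close relative with $u(r)=1/r$ is group harmonic centrality [1].

Cornuéjols, Fisher and Nemhauser [6] proved that the greedy algorithm has ratio $1-1/e$, a bound that extends to all monotone submodular functions [13]. Feige [7] proved it optimal for maximum coverage. The upper bound makes no use of the triangle inequality. The improvement for bounded curvature [16] does not apply, since $\mathsf{val}$ can have curvature 1.

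For the minimization form, the effect of the triangle inequality is now understood. Guha and Khuller [8] gave a hardness of 1.463 for uncapacitated facility location. LP rounding, developed by Chudak and Shmoys [5] and Byrka [2], reached 1.488 in the work of Li [12]. Recently OpenAI [14] obtained the optimal ratio $1+2/e+\epsilon$ for $k$-median, using the iterative rounding of Byrka et al. [3]. This also gives $1.463\ldots+\epsilon$ for facility location, and Hajiaghayi, Mahdian and Mirrokni [9] removed the $\epsilon$. These guarantees do not transfer to utilities, because a few distant clients can dominate the cost while contributing almost no utility.

We determine the approximation threshold of the maximization form for power-law utilities with exponent at least 1.

**Theorem 1.** *Fix $s\ge1$ and $\epsilon>0$. Let $u$ be positive and non-increasing, with $r^su(r)$ non-decreasing. There is a randomized polynomial-time algorithm that opens at most $k$ facilities and has expected value at least $\left(1-\frac{1-3^{-s}}e-\epsilon\right)\mathsf{OPT}$.*

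Examples are $(1+r)^{-s}$, $1/(1+r^s)$ and, when no client is at distance 0 from a facility, $r^{-s}$. If a weaker bound on the decay suffices, the utility may have any shape and may depend on the client.

**Theorem 2.** *Let $0<\tau\le1/7$. Suppose each client $j$ has a non-increasing utility $u_j$ with $u_j(3r)\ge\tau u_j(r)$ for all rational $r$. There is a randomized polynomial-time algorithm that opens at most $k$ facilities and has expected value at least $\left(1-\frac{1-\tau}e\right)\mathsf{OPT}$.*

Let $\tau(u)$ be the infimum of $u(3r)/u(r)$ over the rationals $r>0$ with $u(r)>0$; we assume that such an $r$ exists. The construction of [8] gives the matching bound.

**Theorem 3.** *For every non-increasing $u$ and every $\epsilon>0$, it is NP-hard to approximate the problem within $1-\frac{1-\tau(u)}e+\epsilon$.*

The three examples above have $\tau(u)=3^{-s}$, so Theorem 1 is tight for them unless $\mathbf{NP}=\mathbf{RP}$. Theorem 2 is tight for every $u$ with $0<\tau(u)\le1/7$. Applied with $\tau=\min\{\tau(u),1/7\}$, it beats $1-1/e$ whenever $\tau(u)>0$. We do not determine the threshold for $r^{-s}$ with $s<1$, nor for utilities of arbitrary shape with $\tau(u)>1/7$. Theorem 3 uses a set of candidate facilities that is separate from the set of clients.

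Our starting point is Li's analysis [12] of a client through its *characteristic function*, the profile of its distances in the fractional solution. The target ratio is what clustering gives to a client with a constant profile. Li handles the other profiles by scaling up the fractional solution by a random factor, which a budget of $k$ facilities forbids. We give two ways of handling all profiles without scaling.

The first way uses bundles of volume less than 1, as do [4] and [10]. Its new ingredient is a trade-off. A client that meets $n$ bundles is left without a backup facility with probability exponentially small in $n$, but gains $\Omega(1/n)$ from negative correlation.

The second way builds on [3, 14, 9]. From these works we take the iterative process, the idea of removing fractions that depend on distance, the tangent-line potential, and the split of openings into a client's own and the rest. We use a different removal rule, add a second potential that works level by level, and prove a new drift inequality. We do not use the comparison theorem of [14].

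Section 2 reviews the LP and proves Theorem 3. Section 3 proves Theorem 2, and Section 4 proves Theorem 1.

## 2. Review of the LP Relaxation and the Hard Instance

Both algorithms begin with an optimal solution of the following LP.
$$\max\ \sum_{j\in\mathcal C}w_j\sum_{i\in\mathcal F}u_j(d(i,j))\,x_{i,j}\quad\text{s.t.}$$
$$\sum_{i}x_{i,j}\le1\ \ \forall j,\qquad 0\le x_{i,j}\le y_i\le1\ \ \forall i,j,\qquad \sum_iy_i=k.$$
Let $\mathsf{LP}_j=\sum_iu_j(d(i,j))x_{i,j}$, so that $\sum_jw_j\mathsf{LP}_j\ge\mathsf{OPT}$. Throughout the paper,
$$\kappa=1-\tau,\qquad\rho=1-\kappa/e,\qquad (x)_+=\max\{x,0\}.$$

**Definition 4 (volume and characteristic function).** The *volume* of $T\subseteq\mathcal F$ is $\mathsf{vol}(T)=\sum_{i\in T}y_i$, and we let $Y(T)=\min\{1,\mathsf{vol}(T)\}$. Let $\mathcal B(j,r)$ be the set of facilities within distance $r$ of $j$. The *characteristic function* $h_j(p)$ is the least $r$ with $\mathsf{vol}(\mathcal B(j,r))\ge p$.

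The clustering of [5, 2, 12] opens a facility in each set $T$ with probability at least $1-e^{-\mathsf{vol}(T)}$, and always opens one within distance $3h_j(1)$ of $j$. If $h_j$ is constant, the client therefore gets at least $(1-1/e+\tau/e)\mathsf{LP}_j=\rho\,\mathsf{LP}_j$. Now suppose $h_j$ is a threshold function that is small until $p$ is nearly 1 and then becomes huge. The backup is worthless, and the same guarantees give only $1-1/e$. Such clients are the difficulty in both theorems.

The constant profile is the one that appears in the lower bound.

*Proof of Theorem 3.* Feige [7, Theorem 5.3] showed that for every $\epsilon>0$ it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\epsilon$ fraction.

Choose a rational $r$ with $u(3r)/u(r)\le\tau(u)+\epsilon$. Make the sets facilities and the elements clients of weight 1. A set is at distance $r$ from its elements and $3r$ from the other elements, and all remaining distances are $2r$. This is a metric. In the first case the optimum is $|\mathcal C|u(r)$. In the second it is at most $|\mathcal C|u(r)(1-(1-\tau(u))/e+2\epsilon)$. $\square$

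## 3. A $1-(1-\tau)/e$ Approximation Algorithm for $\tau\le1/7$

Go through the pairs $(j,r)$, where $r$ is a distance from client $j$ to a facility, in non-decreasing order of $r$. As long as the unbundled part of $\mathcal B(j,r)$ has volume at least $3/5$, form a *bundle* of volume exactly $3/5$ from it. We split a facility into two co-located copies when necessary.

Next, independently in each bundle, choose one facility with probability proportional to $y_i$, and move the whole volume of the bundle to it. This gives a vector $y'$ with entries in $[0,1]$ and sum $k$.

Finally, apply the dependent rounding of Srinivasan [15] to $y'$. In polynomial time it returns a random set $S$ of size $k$ with $\Pr[S\cap T=\emptyset]\le\prod_{i\in T}(1-y'_i)$ for every $T$.

Let $f(T)$ be the probability that no facility of $T$ is open. Averaging over the choices in the bundles and using $1-x\le e^{-x}$ gives the following claim.

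**Claim 5.** *For any set $T$ and any distinct bundles $G_1,\dots,G_n$, where $n\ge0$,*
$$f(T)\le e^{-\mathsf{vol}(T\setminus\bigcup_lG_l)}\prod_{l=1}^n\bigl(1-\mathsf{vol}(T\cap G_l)\bigr).$$

The next lemma is the trade-off mentioned in the introduction.

**Lemma 6.** *Let $r$ be a distance from $j$ to a facility, and suppose $Y=Y(\mathcal B(j,r))>3/5$. Then*
$$f(\mathcal B(j,r))+\frac\tau\kappa f(\mathcal B(j,3r))\le1+\frac\tau e-\rho Y.$$

*Proof.* Consider the moment after $(j,r)$ has been processed. The unbundled part of $\mathcal B(j,r)$ has some volume $\delta<3/5$, and the rest lies in $n\ge1$ bundles. Each of these bundles lies in a ball of radius at most $r$ and meets $\mathcal B(j,r)$, so it is contained in $\mathcal B(j,3r)$.

Let $x=Y-\delta$. By Claim 5 and the AM-GM inequality,
$$f(\mathcal B(j,r))\le e^{-\delta}(1-x/n)^n,\qquad f(\mathcal B(j,3r))\le e^{-\delta}(2/5)^n.$$
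We have $\tau/\kappa\le1/6$ and $1+\tau/e=\rho+1/e$. So it suffices to show that
$$e^{-\delta}\left((1-x/n)^n+\tfrac16(2/5)^n\right)+\rho(x+\delta)\le\rho+1/e. \tag{1}$$
The left side is convex in $x$, and $x\in[3/5-\delta,1-\delta]$. We check the two endpoints.

At $x=3/5-\delta$, the left side is at most $e^{-3/5}+1/15+3\rho/5<0.616+3\rho/5$. Since $\rho>0.63$, (1) holds.

At $x=1-\delta$, we have $x\in[2/5,1]$, and (1) becomes
$$e^{-x}-(1-x/n)^n\ge\tfrac16(2/5)^n. \tag{2}$$
The left side of (2) is non-decreasing on $[0,1]$, because $(1-x/n)^{n-1}\ge e^{-x}$ there. So we may take $x=2/5$.

- For $n=1$, (2) holds since $0.0703>0.0667$.
- For $n=2$, it holds since $0.0303>0.0267$.
- For $n\ge3$, the left side is at least $e^{-0.4}(1-e^{-0.08/n})\ge0.05/n$, and $n(2/5)^n\le0.3$. $\square$

*Proof of Theorem 2.* Fix a client $j$, and let $T_v=\{i:u_j(d(i,j))>v\}$. The expected utility of $j$ is $\int_0^\infty(1-f(T_v))\,\mathbf dv$, while $\mathsf{LP}_j\le\int_0^\infty Y(T_v)\,\mathbf dv$. Let
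$$F(v)=1-f(T_v)-\rho Y(T_v),$$
and choose $v_0>0$ with $T_{v_0}=\emptyset$. Then
$$\int_0^\infty F(v)\,\mathbf dv=\int_{\tau v_0}^{v_0}\sum_{n\ge0}\tau^nF(\tau^nv)\,\mathbf dv.$$
We show that the sum is non-negative for each $v$.

If $Y=Y(T_{\tau^nv})\le3/5$, then $f(T_{\tau^nv})\le e^{-Y}$ and $1-e^{-Y}\ge0.75Y\ge\rho Y$. So these terms are non-negative.

Let $n_0$ be the first index with $Y=Y(T_{\tau^{n_0}v})>3/5$, if there is one. This set is a ball $\mathcal B(j,r)$, where $r$ is the largest distance in it. Since $u_j(3r)\ge\tau u_j(r)$, all later sets contain $\mathcal B(j,3r)$. The terms from $n_0$ on, divided by $\tau^{n_0}$, therefore sum to at least
$$1-f(\mathcal B(j,r))-\rho Y+\frac\tau\kappa\bigl(1-f(\mathcal B(j,3r))-\rho\bigr).$$
As $\frac\tau\kappa(1-\rho)=\tau/e$, this is non-negative by Lemma 6. $\square$

## 4. A $1-(1-3^{-s})/e-\epsilon$ Approximation Algorithm for $s\ge1$

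In this section $\tau=3^{-s}$. For $s\ge2$, Theorem 1 follows from Theorem 2, so we assume $1\le s\le2$. In particular, $\tau\le1/3$ and $\kappa\ge2/3$.

Inequality (2) has little room to spare, and for slower decay we need a better backup than a few bundles provide. We will remove fractional volume only when a facility opens nearby. Removing a large fraction of many facilities at once creates a harmful positive correlation, so a large fraction will be removed only by a very close opening. The better backup then pays for the correlation.

**Claim 7.** *We may assume that $u(r)=r^{-s}$, and that every facility is at positive distance from every client and every other facility.*

*Proof.* Keep one facility from each co-located group, and decrease $k$ if fewer than $k$ remain. The function $\varphi=u^{-1/s}$ is non-decreasing and $\varphi(r)/r$ is non-increasing, so $\varphi$ is subadditive. Replace the distance $d$ between any two distinct points by $\varphi(d)$. This preserves the triangle inequality and all utilities. $\square$

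### 4.1. The Rounding Process

The process runs in continuous time $t\ge0$. As in [14, 9], its parameters come from the increasing concave function
$$\alpha(a)=\int_0^1(1-e^{-aw})\,\mathbf dw,$$
which has $\alpha(0)=0$ and $\alpha(1)=1/e$. At time $t$, let
$$a=e^{-t},\qquad p=\alpha'(a),\qquad\mu=\alpha(a)-ap,\qquad P=\frac{3\kappa p}{2s\tau}.$$
Then $1/4<p\le1/2$ and $0\le\mu\le1/e$. Since $(3^s-1)/s\le4$ for $s\le 2$, we have $P\le3$. Differentiating $a\alpha(a)=e^{-a}-1+a$ gives
$$\mu+2ap=1-e^{-a},\qquad(1+a)\alpha(a)+a\alpha'(a)=a. \tag{3}$$

We maintain a vector $z$, initially $y$, and write $Z=\sum_iz_i$. While $Z>1$, define for each facility $i$
$$q_{l,i}=\left(1-\left(\frac{d(l,i)}{r_i}\right)^{1/P}\right)_+,\qquad\text{where $r_i>0$ is the largest number with}\quad\sum_lz_lq_{l,i}=1. \tag{4}$$
Such an $r_i$ exists. Indeed, the sum is continuous and non-decreasing in $r_i$, equals $z_i\le1$ for small $r_i$, and tends to $Z>1$.

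**Definition 8 (heavy and light facilities).** Let $\Lambda=k^{1/4}$ and $K_l=\sum_iz_iq_{l,i}$. Facility $l$ is *heavy* if $K_l>\Lambda^2$, and then $\Lambda_l=K_l/\Lambda$. Otherwise it is *light*, and $\Lambda_l=1$.

Each facility $l$ *fires* at rate $\Lambda_lz_l$. When it fires, we open it if it is not yet open, and multiply every $z_i$ by $1-q_{l,i}/\Lambda_l$. Once $Z\le1$, we open at most one more facility, choosing $i$ with probability $z_i$, and stop. Let $S$ be the set of open facilities. Heavy facilities are treated separately only to keep $|S|$ close to $k$. They play the role of the forced openings in [3, 14].

By (4), each $z_i$ decreases at expected rate exactly $z_i$, and $\sum_lz_lK_l=Z$. So the total firing rate is at most $Z+Z/\Lambda\le2k$, and the process is still running at time $t$ with probability at most $ke^{-t}$.

### 4.2. Lower-Bounding the Expected Utility of a Client

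This subsection and the next prove the following lemma.

**Lemma 9.** *For every client $j$, $\ \mathbb E[u(d(j,S))]\ge(\rho-6/\Lambda)\mathsf{LP}_j$.*

Fix $j$, and write $d_i=d(i,j)$ and $u_i=d_i^{-s}$. Let $B$ be the largest utility of an open facility, with $B=0$ if there is none. The analysis tracks a vector $x\le z$, initially $x_i=x_{i,j}$. At each firing, $x_i$ is multiplied by the same factor as $z_i$. We may also *discard* $i$, by setting $x_i=0$. Let
$$m=\sum_ix_i\le1,\qquad V=\sum_ix_iu_i,\qquad A=1-\kappa(\mu+pm)\in[0,1].$$

The analysis has two modes. It starts in the first and may switch permanently to the second. The potentials of the two modes are
$$W-\frac6\Lambda V,\quad\text{where }W=AV+(1-m)B,$$
$$\Psi=B+\int_B^\infty\frac{X(v)}{1+X(v)}\,\mathbf dv,\quad\text{where }X(v)=\sum_{i:u_i>v}x_i.$$

At time 0 we have $\mu+pm\le\alpha(1)=1/e$, so the potential is at least $(\rho-6/\Lambda)\mathsf{LP}_j$. After the final step, the expected utility is at least $B+\sum_ix_i(u_i-B)_+$, which is at least either potential.

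The potentials and the rates are bounded, and the process stops almost surely. So Lemma 9 follows once we show that the *drift* of the potential, its expected rate of change, is always non-negative.

**Claim 10.** *The drift of $\Psi$ is non-negative.*

*Proof.* Fix a level $v\ge B$, and write $X=X(v)$. With rate at least $X$, a facility of utility above $v$ fires, and the contribution of the level rises from $X/(1+X)$ to 1. This gives drift at least $X/(1+X)$.

The other firings reduce $X$ at expected rate at most $X$. By concavity, a reduction by $\Delta$ lowers $X/(1+X)$ by at most $\Delta/(1+X)$. So they cost at most $X/(1+X)$. $\square$

In the first mode, we label each firing of $l$ at random with one of three types, at the following rates.

1. *Inside*, with rate $x_l$. With probability $\tau/2$ we discard every $i$ with $Au_i\le u_l$, where $A$ is the value before the firing. Otherwise we switch to the second mode.
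2. *Outside*, with rate $\Lambda_l(z_l-x_l)$. We do nothing further.
3. *Extra*, with rate $(\Lambda_l-1)x_l$. We discard every $i$ with $u_i\le u_l$.

Regard $V$ as 0 in the second mode. Then $V$ decreases at expected rate at least $V$, so the term $-6V/\Lambda$ has drift at least $6V/\Lambda$. This pays for the extra firings.

**Claim 11.** *Extra firings contribute at least $-6V/\Lambda$ to the drift of $W$.*

*Proof.* Consider an extra firing of $l$, which must be heavy. Let $m_l=\sum_{i:u_i\le u_l}x_i$ and $V_l=\sum_{i:u_i>u_l}x_iu_i$.

First update $B$ and discard. The new $B$ is at least every discarded utility, and $A$ rises by $\kappa pm_l$. So $W$ rises by at least $\kappa pm_lV_l\ge m_lV_l/6$. Then multiply the remaining $x_i$ by their factors. This lowers $W$ by at most $V_l/\Lambda_l$.

The contribution of $l$ is therefore at least $(\Lambda_l-1)x_lV_l(m_l/6-1/\Lambda_l)$. As $\Lambda_l>\Lambda$, this is non-negative if $m_l\ge6/\Lambda$, and it is always at least $-x_lV$. The facilities with $m_l<6/\Lambda$ have total $x$-value less than $6/\Lambda$. $\square$

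Let $\mathcal D$ be the remaining drift of $W$. It comes from the passage of time and from inside and outside firings, where a switch replaces $W$ by $\Psi$. We need $\mathcal D\ge0$. This is clear if $m=0$, so assume $m>0$.

In the expectations below, $i$ and $l$ are drawn independently from the distribution $x/m$. Define
$$\theta_i=\mathbb E_l\,q_{l,i},\qquad\nu_i=1-m\theta_i=\sum_o(z_o-x_o)q_{o,i}.$$
Given $i$, the index $o$ is drawn with probability $(z_o-x_o)q_{o,i}/\nu_i$, independently of $l$. If $\nu_i=0$, then $m=\theta_i=1$, and every term involving $o$ has coefficient 0. Finally, let
$$D=m-a,\qquad\phi_{i,l}=\min\{1,u_l/u_i\},\qquad\psi_{i,l}=\Bigl(1-\frac\tau2\Bigr)\frac{1-\phi_{i,l}}{1+m}+\frac\tau2(A-\phi_{i,l})_+.$$

**Lemma 12.** *$\mathcal D\ge m^2\,\mathbb E_i[u_iR_i]$, where*
$$R_i=\mathbb E_{l,o}\Bigl[(1-q_{l,i})\Bigl(\frac{u_o}{u_i}-\tau+\psi_{i,l}\Bigr)+\kappa p\nu_i\phi_{i,l}(1-q_{o,i})\Bigr]+\kappa\Bigl(\frac{pD^2}m+(1-\mu-pm)\theta_i-p\Bigr).$$

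*Proof.* We bound the three contributions separately.

*Time.* Since $\mu+pm=\alpha(a)+\alpha'(a)(m-a)$ and $\mathbf da/\mathbf dt=-a$, time contributes
$$\kappa a\alpha''(a)DV. \tag{5}$$

*Inside firings.* After an inside firing of $l$, we have $B\ge u_l$. Before any discarding, each $x_i$ retains at least $x_i(1-q_{l,i})$. If we stay in the first mode, $A$ does not decrease, so the new $W$ is at least
$$u_l+\sum_ix_i(1-q_{l,i})(Au_i-u_l)_+.$$
If we switch, then
$$\Psi\ge u_l+\sum_ix_i(1-q_{l,i})\frac{(u_i-u_l)_+}{1+m}.$$
Summing with rates $x_l$, inside firings contribute at least
$$V-mAV-m(1-m)B+m^2\,\mathbb E_{i,l}[u_i(1-q_{l,i})\psi_{i,l}]. \tag{6}$$

*Outside firings.* Let $\Delta_o=\sum_ix_iq_{o,i}$ and $U_o=\sum_ix_iu_iq_{o,i}$. An outside firing of a light facility $o$ changes $W$ by at least
$$-AU_o+\kappa p\Delta_oV-\kappa p\Delta_oU_o+\Delta_o\max\{B,u_o\}.$$
For a heavy $o$, the rate is multiplied by $\Lambda_o$, while $\Delta_o$ and $U_o$ are divided by $\Lambda_o$. Only the negative product term is affected, and it shrinks. So we may sum this expression with rates $z_o-x_o$ over all $o$.

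For the last term, write $\nu_i=(1-m)+m(1-\theta_i)$. Bound the maximum from below by $B$ on the first part and by $u_o$ on the second. Outside firings then contribute at least
$$-AV+Am^2\mathbb E_i[\theta_iu_i]+\kappa pmV-\kappa pm^2\,\mathbb E_{i,l}[u_lJ_{i,l}]+m(1-m)B+m^2\,\mathbb E_{i,o}[(1-\theta_i)u_o], \tag{7}$$
where
$$J_{i,l}=m\theta_i+\sum_o(z_o-x_o)q_{o,i}q_{o,l}\le1.$$

*Collecting the terms.* The multiples of $B$ in (6) and (7) cancel. The coefficient of $V$ in (5)–(7) is
$$-\tau m+\kappa\bigl(-m+(1+m)(\mu+pm)+pm+a\alpha''(a)(m-a)\bigr).$$
The bracket is a quadratic in $m$ with leading coefficient $p$. By the second identity in (3) and its derivative, it has a double root at $m=a$. So the coefficient of $V$ is $-\tau m+\kappa pD^2$.

We have $J_{i,l}+J_{l,i}\le J_{i,i}+J_{l,l}$. Hence, if $u_i\ge u_l$,
$$u_lJ_{i,l}+u_iJ_{l,i}\le u_l(J_{i,i}+J_{l,l})+(u_i-u_l)=u_iJ_{i,i}+u_lJ_{l,l}+(u_i-u_l)(1-J_{i,i}).$$
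Averaging over $i$ and $l$ gives
$$\mathbb E_{i,l}[u_lJ_{i,l}]\le\mathbb E_{i,l}\bigl[u_i\bigl(1-\phi_{i,l}(1-J_{i,i})\bigr)\bigr],\qquad\text{where}\quad 1-J_{i,i}=\nu_i\,\mathbb E_o[1-q_{o,i}].$$
Now add (5)–(7), using $V=m\,\mathbb E_iu_i$ and $A\theta_i-\tau=-\tau(1-\theta_i)+\kappa(1-\mu-pm)\theta_i$. This gives the lemma. $\square$

### 4.3. The Drift Is Non-Negative

We show that every $R_i$ is non-negative. The exponent $P$ was chosen so that the function
$$g(\xi)=(1+2\xi^P)^{-s}$$
has $g(1)=\tau$ and $g'(1)=-\kappa p$.

**Claim 13.** *For all $\xi\ge0$ and $\zeta\in(0,1]$, $\ g(\xi)+\kappa p\zeta\xi\ge\zeta(\kappa p+\tau-\tau\ln\zeta)$.*

*Proof.* Suppose first that $\xi\le1$. The logarithmic derivative of $|g'|$ has the sign of
$$P-1-(s+1)P\frac{2\xi^P}{1+2\xi^P},$$
which is decreasing in $\xi$ and negative at 1. So $g$ is concave on some $[0,\xi_0]$ with $0\le\xi_0<1$, and convex afterwards. Also $g(0)=1\ge\tau+\kappa p$. Hence $g$ lies above its tangent at 1, that is, $g(\xi)\ge\tau+\kappa p(1-\xi)$. The left side of the claim is then at least $\tau+\kappa p\zeta$. This suffices, as $\zeta(1-\ln\zeta)\le1$.

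Now let $\xi\ge1$. By AM-GM and $P\le3$, we have $(1+2\xi^P)/3\ge\xi^{2P/3}\ge\xi^{P-1}$. Thus $-(\ln g)'\le2sP/3=\kappa p/\tau$ on $[1,\infty)$. It follows that $g(\xi)\ge\tau e^{-w}$ with $w=\kappa p(\xi-1)/\tau$. The tangent inequality $e^{-w}\ge\zeta(1-\ln\zeta-w)$ finishes the proof. $\square$

The next lemma is the only place where the triangle inequality is used in the analysis of the process.

**Lemma 14.** *Suppose $\nu=\nu_i>0$ and $q_{o,i}>0$, and let $\phi=\phi_{i,l}$. Then*
$$(1-q_{l,i})\frac{u_o}{u_i}+\kappa p\nu\phi(1-q_{o,i})\ \ge\ (1-q_{l,i})\,\nu\phi\Bigl(\kappa p+\tau-\tau\ln\nu+\frac\tau2(1-\phi)\Bigr).$$

*Proof.* The case $q_{l,i}=1$ is trivial. Otherwise let $\xi=(1-q_{o,i})/(1-q_{l,i})$. By (4),
$$d(o,i)=r_i(1-q_{o,i})^P,\qquad r_i(1-q_{l,i})^P\le d(l,i)\le d_i+d_l.$$
Let $c=\max\{1,d_l/d_i\}$, so that $\phi=c^{-s}$. Then
$$d_o\le d_i+(d_i+d_l)\xi^P\le d_i\cdot\frac{1+c}2\,(1+2\xi^P).$$
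So $u_o/u_i\ge\phi'g(\xi)$, where $\phi'=((1+c)/2)^{-s}\ge\phi$. Since $s\ge1$,
$$\ln\frac{\phi'}\phi=-s\ln\frac{1+1/c}2\ge\frac s2\Bigl(1-\frac1c\Bigr)\ge\frac{1-\phi}2.$$
Apply Claim 13 with $\zeta=\nu\phi/\phi'$, and multiply by $(1-q_{l,i})\phi'$. $\square$

We can now eliminate all the distances.

**Lemma 15.** *Let $\theta=\theta_i$. Then $R_i\ge\kappa G$, where*
$$G=\frac{pD^2}m+\theta(e^{-a}-p-2pD)+m\Bigl(p-\frac m4\Bigr)\theta^2-(1-\theta)(\delta)_+,$$
$$\delta=p+\frac{\mu+pm}6+\frac14-\frac5{4(1+m)}.$$

*Proof.* Let $\nu=\nu_i$ and
$$H=\nu(\kappa p+\tau-\tau\ln\nu)\le\tau+\kappa p\nu,$$
with $0\ln0=0$. Write $\phi=\phi_{i,l}$, and note that $(A-\phi)_+\ge(1-\phi)(A-\phi)$. By Lemma 14, the expression inside the expectation in $R_i$ is at least $(1-q_{l,i})(H-\tau+(1-\phi)E)$, where
$$E=\frac{1-\tau/2}{1+m}+\frac\tau2(A-\phi)+\frac\tau2\nu\phi-\tau-\kappa p\nu.$$
This bound also holds when $\nu=0$, since then $q_{l,i}=1$.

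We have $\kappa p\ge1/6\ge\tau\phi/2$, so $E$ is smallest at $\nu=1$. Substituting for $A$ gives
$$-\frac E\kappa\le p+\frac\tau2(\mu+pm)-\frac{2+m}{2(1+m)}+\frac m{2(1+m)(1-\tau)}.$$
The right side is increasing in $\tau$ and equals $\delta$ at $\tau=1/3$. Hence $(1-\phi)E\ge-\kappa(\delta)_+$.

Since $\nu=1-m\theta$, we have
$$H-\tau=\kappa p(1-m\theta)-\tau\sum_{n\ge2}\frac{(m\theta)^n}{n(n-1)}.$$
The sum is at most $(m\theta)^2/(2(1-m\theta))$ when $m\theta<1$. Using $\tau\le\kappa/2$ and $1-\theta\le1-m\theta$, we get in all cases
$$(1-\theta)(H-\tau)\ge\kappa\bigl(p(1-\theta)(1-m\theta)-m^2\theta^2/4\bigr).$$
Substitute this into $R_i$. By (3), $1-\mu-2pm=e^{-a}-2pD$, and the lemma follows. $\square$

**Lemma 16.** *$G\ge0$ for all $a,m\in(0,1]$ and $\theta\in[0,1]$.*

*Proof.* Let $b=1-a$ and $\eta=1-m$, so that $D=b-\eta\le b$. We first collect bounds on the parameters.

The function $p=\int_0^1we^{-w}e^{bw}\,\mathbf dw$ is a power series in $b$ with non-negative coefficients. The first two are $1-2/e$ and $2-5/e$, and all of them sum to $1/2$. So
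$$0.264+0.16b\le p\le(1-2/e)+(2-5/e)b+0.0752b^2. \tag{8}$$

The derivative of $\mu+p$ with respect to $b$ is $b\cdot\mathbf dp/\mathbf db$. So $\mu+p$ is a power series in $b$ with non-negative coefficients and no linear term. It equals $1/e$ at $b=0$ and $1/2$ at $b=1$. Thus
$$\mu+p\le1/e+0.1322b^2. \tag{9}$$

The function $e^ap=(e^a-1-a)/a^2$ is convex in $a$, so it is at most its chord $(e-2)-(e-5/2)b$. Taking reciprocals,
$$e^{-a}\ge(1.39+0.42b)\,p. \tag{10}$$

We now bound $\delta$. Let $Q(b)=-0.0494+0.1607b+0.0973b^2$. By (8), (9) and $\frac5{4(2-\eta)}\ge\frac58+\frac{5\eta}{16}$,
$$\delta\le Q(b)-\Bigl(\frac p6+\frac5{16}\Bigr)\eta\le Q(b)-0.356\eta.$$
On $[0,1]$ we have $0\le Q'\le0.356$, so $\delta\le Q((D)_+)$. There are 2 cases.

1. $D\le0$. Then $\delta<0$. Every term of $G$ is non-negative, by (10) and $p>1/4$.

2. $D>0$. The cubic $0.1066D^3+0.0787D^2-0.1607D+0.0494$ is convex on $[0,1]$. At $D=1/2$ its value is $0.00205$ and its slope is $-0.00205$, so it is positive on $[0,1]$. With (8), this gives
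$$(\delta)_+\le\tfrac23(0.264+0.16D)D^2\le\tfrac23pD^2.$$
By (8), $4p\ge1+0.64D$. Since $0.64D\le m\le1$,
$$m\Bigl(1-\frac m{4p}\Bigr)\ge\frac{m(1+0.64D-m)}{1+0.64D}\ge\frac{0.64D}{1+0.64D}\ge0.39D.$$
Combining these bounds with (10) and $m\le1$,
$$\frac Gp\ge\frac{D^2}3+0.39D\theta^2+\theta\Bigl(0.39-1.58D+\frac23D^2\Bigr).$$
By AM-GM, the first two terms sum to at least $0.72\,\theta D^{3/2}$. The tangent at $D=9/16$ gives $D^{3/2}\ge\frac98D-\frac{27}{128}$. Therefore
$$\frac Gp\ge\theta\Bigl(\frac23D^2-0.77D+0.238\Bigr).$$
The quadratic has negative discriminant, so $G\ge0$. $\square$

Lemmas 12, 15 and 16 give $\mathcal D\ge0$. Together with Claims 10 and 11, this proves Lemma 9.

### 4.4. Opening at Most $k$ Facilities

**Lemma 17.** $\mathbb E[(|S|-k)_+]\le4k^{3/4}$.

*Proof.* Let $N_1$ and $N_2$ count the light and the heavy firings, so that $|S|\le N_1+N_2+1$. The drift of $Z$ is $-Z$, so the expected integral of $Z$ over the run is at most $k$.

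Heavy firings have total rate at most $\sum_lz_lK_l/\Lambda=Z/\Lambda$. Thus $\mathbb E N_2\le k/\Lambda$.

The quantity $N_1+Z$ starts at $k$ and has non-positive drift. A light firing of $l$ changes it by $1-K_l$, and a heavy firing changes it by $-\Lambda$. So its quadratic variation grows at expected rate at most
$$\sum_{l\text{ light}}z_l(1+\Lambda^2K_l)+\sum_{l\text{ heavy}}\Lambda z_lK_l\le(1+\Lambda^2)Z.$$
Hence $N_1-k$ is at most a random variable of mean 0 and variance at most $(1+\Lambda^2)k$. Altogether,
$$\mathbb E[(|S|-k)_+]\le\sqrt{(1+\Lambda^2)k}+k/\Lambda+1\le4k^{3/4}.\qquad\square$$

If $|S|>k$, we keep a uniformly random subset of $k$ facilities. Each client keeps its best facility with probability $k/|S|$, so the expected value of the subset is at least $k\,\mathsf{val}(S)/|S|$. In particular, $\mathsf{val}(S)/|S|\le\mathsf{OPT}/k$. The expected loss is therefore at most $(|S|-k)\mathsf{OPT}/k$.

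By Lemmas 9 and 17, the final solution has expected value at least $(\rho-10k^{-1/4})\mathsf{OPT}$. This is at least $(\rho-\epsilon/2)\mathsf{OPT}$ if $k\ge(20/\epsilon)^4$. For smaller $k$, we find the optimum by enumeration.

It remains to run the process with finite precision. Let $N=|\mathcal F|+|\mathcal C|$. We truncate the process at time $O(\log(N/\epsilon))$ and simulate it in steps of length $\lambda$. In each step we compute the $q_{l,i}$ of the stored state to additive error $\lambda^2$, and round $z$ down with relative error $\lambda^2$. The $q_{l,i}$ can be computed to this accuracy because (4) is a piecewise linear equation in $r_i^{-1/P}$. Relative errors in the numbers $d(l,i)^{1/P}$ cause relative errors of the same order in its root.

The proof uses only the drift in the current state, so errors add up over the steps and are not amplified. Since $w_ju_i\le\mathsf{OPT}$ for all $i$ and $j$, each step loses at most $\lambda^2\,\mathrm{poly}(N)\,\mathsf{OPT}$. An inverse-polynomial $\lambda$ makes the total additional loss at most $\epsilon\,\mathsf{OPT}/2$. This completes the proof of Theorem 1.
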